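# Matching fairness or losing without bound: a dichotomy for session-blind schedulers on a single link

Claude

*Autonomous unpublished manuscript*

**Abstract.** When flows occur in bursts, each starting only after its predecessor has completed, shortest remaining processing time first (SRPT) can perform worse than processor sharing (PS). We show that this is not a defect particular to SRPT. Consider one link receiving Poisson sessions of flows and pauses. Take any causal, work conserving scheduler that is not told which flows share a session and is reset after an idle period of some fixed length. For each flow size distribution with finite mean, there are only two possibilities. Either the scheduler has exactly the mean completion times of PS for every session structure, or its mean completion time can be made arbitrarily large at every load by changing the session structure alone. Any such scheduler that beats PS under Poisson arrivals is of the second kind. This includes SRPT and the fair sojourn protocol, even when all flows have the same size. The unfavorable traffic is a worst-case construction in which the scheduler synchronizes independent sessions.

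## 1 Introduction

Datacenter transports like pFabric [1] and Homa [9] approximate SRPT because it minimizes mean flow completion time (FCT) for any fixed arrival sequence [14]. Roberts and Rossi [12] point out that the arrival sequence is not fixed, since the flows of a burst are triggered by earlier completions. They exhibit traffic with two flow sizes where SRPT is worse than PS, and explain by a priority queue analogy why the loss grows with burst variance. They conclude that fairness is a reasonable objective.

This leaves open the possibility of a better size-based scheduler, one that gains on PS when traffic is benign and loses little or nothing otherwise. The fair sojourn protocol (FSP) of Friedman and Henderson [5] is an obvious candidate. On a fixed arrival sequence it completes every flow no later than PS.

The purpose of this paper is to rule out that possibility for a single link and a broad class of schedulers: those that are work conserving, see flows but not sessions, and forget the past after a sufficiently long idle period. They may use sizes, history and randomization, and may be tuned to the exact load $\rho$ and flow size distribution $F$. We prove that their worst-case normalized mean FCT, over burst traffic with that $\rho$ and $F$, is either $1/(1-\rho)$ or infinite. In the first case it equals $1/(1-\rho)$ for all such traffic. Any finite guarantee therefore forces a scheduler to give up all of its advantage over PS.

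The closest earlier results are the converses to insensitivity of Bonald and Proutière [3] (see also Zachary [16]). For service rates that depend on the number of flows in each class, they show that exact insensitivity requires a balance property. We assume only a finite upper bound on mean delay, and we allow rules that depend on sizes and history.

The model is defined in Sec. 2. The dichotomy and the mechanism behind it are presented in Sec. 3, and Sec. 4 shows that a scheduler with per-session state escapes it. Proofs are in the appendices.

## 2 Burst traffic and flow schedulers

### 2.1 Flows belong to sessions

We use the partly-open model of [15, 12] on a link of unit capacity. A *script* is a finite sequence of stages, each either a flow or a pause. A session executes its script in order, starting each stage when the previous one ends. The total flow size is $X$, the total pause time is $Z$, and the *length* of the script is $X+Z$.

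In *burst traffic*, sessions arrive as a Poisson process of rate $\lambda$ with independent and identically distributed (i.i.d.) scripts. The variables $X$ and $Z$ and the number of flows have finite means. Dependence within a script is arbitrary. The load is $\rho=\lambda \mathrm E[X]$. The flow size distribution $F$ gives each set a mass proportional to the expected number of flows per script with size in that set. Scripts consisting of one flow give Poisson arrivals.

### 2.2 Schedulers see only flows

Except in Sec. 4, a *scheduler* is any measurable rule with the following properties.

i) It is work conserving.

ii) Its decisions depend only on the arrival times and sizes of the flows seen so far and on private randomness. Simultaneous arrivals are presented in uniformly random order, after any departure at that instant.

iii) There is a finite $H\ge0$ such that the scheduler is reset whenever the link has been idle for time $H$. It then starts afresh at the next arrival, with a new time origin and new randomness.

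SRPT, FSP, first come first served (FCFS) and PS all qualify with $H=0$.

The system is *at rest* when no session is in progress and the scheduler is reset. For $\rho<1$ it returns to rest in finite mean time and has a stationary regime (Appendix A). Let $N$ be the stationary number of flows on the link. By Little's law, the *normalized mean FCT*, that is, E[FCT] divided by the mean flow size, is $\mathrm E[N]/\rho$.

### 2.3 Performance of PS

Under PS, $N$ is geometric and a flow of size $x$ has mean FCT $x/(1-\rho)$, whatever the session structure. This is the classical insensitivity of symmetric queues, see Kelly [6, Ch. 3] and Ben Fredj *et al.* [2]. It provides the benchmark but is not used in the proof of Theorem 1.

## 3 Two kinds of scheduler

### 3.1 The dichotomy

**Theorem 1.** *Fix a scheduler satisfying i)–iii) and a distribution $F$ on $(0,\infty)$ with finite mean. Exactly one of the following holds.*

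*(a) For every burst traffic with flow size distribution $F$ and load $\rho<1$,*
$$\Pr[N=n]=(1-\rho)\rho^n,\qquad \mathrm E[\mathrm{FCT}\mid \text{size }x]=\frac{x}{1-\rho}\quad\text{for $F$-almost all }x.$$

*(b) For every $\rho\in(0,1)$, the supremum of* E[FCT] *over burst traffic with flow size distribution $F$ and load $\rho$ is infinite.*

**Corollary 1.** *If the mean FCT of such a scheduler differs from that of PS for one stable burst traffic with size distribution $F$, then (b) holds. In particular, SRPT, FSP and FCFS satisfy (b) for every $F$, including constant sizes.*

To check the examples, take Poisson arrivals. FSP completes no flow later than PS [5], and it is strictly better in a busy period with exactly two flows. SRPT has a mean no larger than FSP [14]. Under FCFS the mean wait does not depend on size, so (a) would require a constant size $x$ and a mean wait $\rho x/(1-\rho)$. The Pollaczek-Khinchin formula gives half that value.

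### 3.2 Reciprocity

Which case occurs is decided by the interactions of finitely many sessions.

A *motif* is a random script with a fixed pattern of flows and pauses and bounded length, each of whose flow sizes has a law at most a constant times $F$. Truncating a motif, concatenating independent motifs, or conditioning on an event of positive probability gives a motif.

Run independent motifs $\alpha_1,\dots,\alpha_k$ on an otherwise empty link. Write $a\in\mathbb R^k$ for their start times and $d\in\mathbb R^k$ for their end times. For an event $E$, put
$$\mathrm{vol}(E)=\int \Pr\nolimits_a[E]\,da.$$
The scheduler is *volume preserving* if, for every list of motifs, $\mathrm{vol}(d\in A)$ is the Lebesgue measure $|A|$. This is a session-level form of the Poisson-in, Poisson-out property of Muntz [10] and Kelly [6].

For $i\in S\subseteq\{1,\dots,k\}$, let $D_i^S(a)$ be the expected duration of session $i$ when only the sessions in $S$ are run. For $k\ge2$, define
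$$g_i(a)=\sum_{S\ni i}(-1)^{k-|S|}D_i^S(a),\qquad U_i=\int_\Omega g_i(a)\,da. \tag{1}$$
Here $\Omega$ is $\mathbb R^k$ modulo common translations, with the Lebesgue measure obtained by fixing any one coordinate.

Throughout, $L$ denotes a number greater than $H$ plus the sum of the length bounds of the motifs being run. By work conservation, every session lasts less than $L-H$. Two groups of sessions therefore do not interact if their start times, or their end times, are separated by a gap of $L$. In particular, $g_i$ is bounded and has compact support in $\Omega$.

The number $U_i$ is a light traffic coefficient in the sense of Reiman and Simon [11]. It measures the part of the delay of session $i$ that requires all $k$ sessions to be present. The scheduler is *reciprocal* if $U_1=\dots=U_k$ for every list of motifs. This property plays the role that balance plays in [3].

Cases (a) and (b) exclude each other, so Theorem 1 follows from the next three statements. They are proved in Appendices B, C and D.

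**Proposition 1.** *A reciprocal scheduler is volume preserving.*

**Proposition 2.** *A volume preserving scheduler satisfies (a).*

**Proposition 3.** *A scheduler that is not reciprocal satisfies (b).*

### 3.3 Synchronization

The traffic used for Proposition 3 contains long sessions that repeat a cycle: a silence, a heavy burst, and a short sequence of motifs.

Concurrent heavy bursts share the link equally on average, because the scheduler cannot tell them apart. This is the intuition offered for SRPT in [12]. Any failure of reciprocity allows the short sequence to be chosen so that sessions with nearly equal phases are drawn closer together at every cycle. Synchrony thus becomes a trap.

The sessions are pushed into the trap by a rare coincidence of auxiliary sessions, which stalls them all at the start of their heavy bursts. From then on their bursts coincide, and most of their flows meet a long queue although the load is unchanged.

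Synchronization through weak coupling is familiar from pulse-coupled oscillators [8], routing messages [4] and mean-field queuing networks [13]. Those works study particular dynamics. Here the coupling has to be extracted from an arbitrary scheduler.

## 4 Improving on fairness with session state

Assumptions ii) and iii) cannot both be dropped. The following is a simple adaptation of FSP [5], proved in Appendix E.

**Theorem 2.** *There is a causal, work conserving rule, using flow sizes and session identifiers and keeping state for each session, that completes every flow no later than PS fed by the same sessions, both systems starting empty. Its mean FCT is at most that of PS for every stable burst traffic, and is strictly smaller for Poisson arrivals.*

The rule simulates PS for whole sessions. A session that runs ahead of the simulation gets no priority for its next flow until the simulation catches up.

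## 5 Conclusion

For a single link and schedulers satisfying i)–iii), there is no trade-off between gain under Poisson arrivals and worst-case mean delay under bursts. Any gain makes the worst case infinite, even when the load and size distribution are known. This gives a precise sense in which the performance of fair sharing cannot be improved. Theorem 2 shows that session information is one way to do better safely.

The result concerns the worst case. The traffic we construct is finely tuned and has extremely long sessions, and we give no estimate of the loss under measured datacenter traffic. The criterion is also severe: an approximation of PS satisfying i)–iii) falls under (b) if it changes mean delays at all. Quantitative bounds for sessions of limited length, and the extension to networks, remain open.

## Appendix A: The stationary regime

Let $\rho<1$ and start from any state with finitely many sessions. By the strong law of large numbers, the link is idle for a long-run fraction at least $1-\rho$ of the time. The average number of pausing sessions is at most $\lambda\mathrm E[Z]$, and the average number of those with length above $b$ is at most $\lambda\mathrm E[Z;X+Z>b]$.

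When the link is idle, every session in progress is pausing. Hence, for large $b$, during a fraction at least $(1-\rho)/2$ of the time there are at most $b$ sessions, all of length at most $b$. From such a state, a period $b^2+H$ without session arrivals brings the system to rest.

The system therefore comes to rest almost surely and is at rest for a positive fraction of the time. It is regenerative with finite mean cycle. All work is served, so the stationary idle probability is $1-\rho$.

In the remaining appendices, $e$ is the motif consisting of one flow with law $F$ conditioned on a bounded set. We choose the time unit so that its mean size is 1.

## Appendix B: Reciprocity implies volume preservation

*Proof of Proposition 1.* For a list of $k\ge2$ motifs, let $\mu(A)=\mathrm{vol}(d\in A)$, regarded as a measure on $\Omega$. We must show that $\mu$ is Lebesgue measure, denoted Leb.

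For each nonempty proper subset $J$ of $\{1,\dots,k\}$, put $\Delta_Jf(u)=f(u+1_J)-f(u)$. Let $\Delta$ be the product of all these operators, acting on measures by $\int f\,d(\Delta\mu)=\int\Delta f\,d\mu$. We use three facts.

- **(B1)** $\Delta$ annihilates anything invariant under one of the shifts $1_J$.
- **(B2)** Two nonzero finite signed measures of compact support have a nonzero convolution, since their Fourier transforms are entire. In particular, $\Delta$ is injective on such measures.
- **(B3)** Where the end times split into two groups more than $L$ apart, $\mu$ is the product of the measures of the two sublists. Each factor is translation invariant, so $\Delta\mu$ has compact support.

**Step 1: for $k\ge3$ there are motifs $\beta_1,\dots,\beta_k$ for which $g_k-g_1$ is not almost everywhere zero.**

Let $Y(y)$ be the FCT of an $e$ flow when one other $e$ flow starts a time $y\in\mathbb R$ earlier. Let $Y(\infty)$ be its size. Then
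$$c=\int(\mathrm E[Y(y)]-1)\,dy>0,$$
because no FCT is smaller than the flow size and one of two overlapping flows is delayed.

Take $\beta_1=\dots=\beta_{k-1}=e$, and let $\beta_k$ consist of $k-1$ independent $e$ flows separated by pauses $T'$. Start session $k$ at 0 and session $j<k$ at $(j-1)T'+y_j$. Restrict the $y_j$ to a large box and then take $T'$ large. Session $j$ can now interact only with the $j$th flow of session $k$.

On this box $g_1=0$, since session 2 cannot affect session 1. In $g_k$, only the last flow survives the alternating sum, giving
$$g_k=\big[(K_1-K)\cdots(K_{k-2}-K)f\big](0),$$
where
$$f(t)=\mathrm E[Y(t-y_{k-1})]-1,\quad K_jp(t)=\mathrm E\,p(t+Y(t-y_j)),\quad Kp(t)=\mathrm E\,p(t+Y(\infty)).$$
This expression has bounded support in $y$, independent of $T'$, and we take the box to contain that support.

Multiply by $y_{k-1}^{k-2}$ and integrate. The integral over $y_{k-1}$ turns $f$ into a polynomial of degree $k-2$ with leading coefficient $c$. Each operator $\int(K_j-K)\,dy_j$ sends a polynomial $p$ to $cp'$ plus lower order terms. The result is $(k-2)!\,c^{k-1}\ne0$.

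Write $g$ for the function $g_k-g_1$ of this list.

**Step 2: $\Delta\mu=0$ for every list $\alpha_1,\dots,\alpha_k$ with $k\ge3$.**

Extend session $i$ so that it consists of a *head* $\alpha_i$, a pause $T+s_i$, and an independent *tail* $\beta_i$. Let $V(s)=U_k-U_1$ for the extended list. Reciprocity gives $V=0$. We compute $\Delta V$ for $s$ in an arbitrary bounded set, with $T$ sufficiently large.

Take $L$ for the heads and tails together, leaving out the pauses $T+s_i$. Whichever sessions are present, head $i$ runs within $L-H$ after the nominal time $a_i$. Tail $i$ runs within $L-H$ after the nominal time $a_i+T+s_i$.

The alternating sum in (1) vanishes if the sessions split into two groups with no nominal time of one within $L$ of a nominal time of the other. Fixing $a_1=0$, we may therefore restrict the integral to the disjoint boxes
$$a_i=n_iT+b_i,\qquad n_i\in\mathbb Z,\quad |n_i|<k,\quad |b_i|\le b,$$
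where $b$ is large and independent of $T$. In such a box, head $i$ lies in layer $n_i$ and tail $i$ lies in layer $n_i+1$. Different layers do not interact. The pauses $T+s_i$ themselves cancel in (1).

Suppose first that the $n_i$ are not all equal, and let $J$ be the set where they are largest. The last layer contains only tails of sessions in $J$. Moving these together changes no FCT. The integrand is thus invariant under $s\mapsto s+1_J$, and the box contributes nothing to $\Delta V$.

In the remaining box, all heads precede all tails. Head durations do not depend on $s$. By inversion of (1), the expected duration of tail $i$ among the tails in $S$ is a sum over $i\in R\subseteq S$ of the alternating sums for the sublists $R$. A term with $j\notin R$ does not depend on $s_j$, so $\Delta$ removes it.

Only $R=S=\{1,\dots,k\}$ remains, and it contributes $\int g(u+s)\,\mu(du)$ to $V(s)$. Hence
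$$\int g(u+s)\,(\Delta\mu)(du)=0\qquad\text{for all }s.$$
Step 1, (B2) and (B3) give $\Delta\mu=0$.

**Step 3: $\mu=\mathrm{Leb}$ when $k=2$.**

A single session preserves Lebesgue measure, so $h=\mu-\mathrm{Leb}$ has compact support by (B3). Let $\mu'$ be the measure for the three motifs $(\alpha_1,\text{pause }T,e)$, $\alpha_2$ and $e$. Use coordinates $w=d_1-d_2-T$ and $y=d_3-d_1$.

On any bounded set, once $T$ is large, the only possible interactions are between $\alpha_1$ and $\alpha_2$ and, later, between the two $e$ flows. For $f$ supported there,
$$\int f\,d\mu'=\iint \mathrm E\,f(w+Y_1,\;y+Y_3-Y_1)\;dy\,\big(dw+h(dw)\big),$$
where $Y_1,Y_3$ are the FCTs of two $e$ flows started $y$ apart.

The $dw$ term is invariant under shifts of $d_2$. The $h$ term becomes invariant under shifts of $d_3$ if $Y_1,Y_3$ are replaced by the flow sizes. Subtracting these two invariant measures leaves a compactly supported measure $h'$ that does not depend on $T$.

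Step 2 and (B1) give $\Delta h'=0$, so $h'=0$. The $w$-marginal of $h'$ is the convolution of $h$ with
$$\int\big(\text{law of }Y(y)-\text{law of }Y(\infty)\big)\,dy.$$
This last measure has compact support and first moment $c>0$. By (B2), $h=0$.

**Step 4: induction.** Let $k\ge3$ and suppose that all shorter lists preserve volume. By (B3), $\mu-\mathrm{Leb}$ has compact support. Step 2 shows that $\Delta$ annihilates it, so it is zero. ∎

## Appendix C: Volume preservation implies PS performance

*Proof of Proposition 2.* For a list $J$ of motifs, put $Q(J)=\mathrm{vol}(\text{all are in progress at time }0)$, with $Q(\emptyset)=1$.

**Step 1: past end times factor out.** We claim that, for disjoint lists $I,J$ and bounded $A\subset(-\infty,0]^I$,
$$q(A,J):=\mathrm{vol}(d_I\in A,\ J\text{ in progress at }0)=|A|\,Q(J). \tag{2}$$

Run $I$ together with a list $S$, and take $R$ large. The event $\{d_I\in A,\ d_S\in(0,R]^S\}$ has volume $|A|R^{|S|}$. Partition it according to the set $J\subseteq S$ of sessions started by time 0.

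The interval $(0,R]$ contains a subinterval of length $L$ without starts. At its end the system is at rest, whether or not $I\cup J$ was run. The conditional probability that all of $S\setminus J$ end by $R$ therefore does not depend on $I\cup J$. By causality,
$$|A|R^{|S|}=\sum_{J\subseteq S}q(A,J)\,p(S\setminus J),$$
where $p(S')$ is the volume for the list $S'$, run alone, to start and end in $(0,R]$, and $p(\emptyset)=1$. Subtract $|A|$ times the same identity with $I$ empty. Induction on $|S|$ gives (2).

A *configuration* $\sigma$ specifies a motif and a current stage for each session in progress. Let $Q(\sigma)$ be the volume for these sessions to be in these stages at time 0. Being in one of the first $j$ stages is the same as being in progress for the motif truncated after stage $j$. Taking differences over truncations extends (2) to configurations.

If all stages of $\sigma$ are pauses, of lengths $z_i$, then
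$$Q(\sigma)=\prod_i\mathrm E[z_i]. \tag{3}$$
Indeed, after cutting each script just before its pause, the event becomes $\{-z_i<d_i\le0\text{ for all }i\}$. Condition each $z_i$ on a small interval, apply volume preservation, and refine the intervals.

**Step 2: the stationary law.** Consider burst traffic made of countably many motifs with arrival rates $\nu_\alpha$ and load $\rho<1$. Give an ordered configuration of $k$ sessions the weight
$$\frac{1}{k!}\,Q(\sigma)\prod_i\nu_{\alpha_i}.$$
Suppose that the total weight $G$ is finite.

Choose the state at time 0, including its history, from the measures $\mathrm{vol}(\,\cdot\,;\text{all in progress at }0)$ with factors $\prod_i\nu_{\alpha_i}/(k!\,G)$. Then add Poisson arrivals in $(0,t]$. By causality, the resulting law is
$$\frac{\exp(-\lambda t)}{G}\sum_k\frac1{k!}\sum_{\alpha_1,\dots,\alpha_k}\Big(\prod_i\nu_{\alpha_i}\Big)\,\mathrm{vol}(\,\cdot\,;\ a_i\le t,\ d_i>0\text{ for all }i).$$

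Apply (2) at time $t$. Each session that has ended contributes a factor $t$, and summing over these sessions gives $\exp(\lambda t)$. The configuration at time $t$ thus has the normalized weights as its law, for every $t$. By Appendix A, this is the stationary law.

The link is idle exactly when all current stages are pauses. With $\zeta=\sum_\alpha\nu_\alpha\mathrm E[Z_\alpha]$, equation (3) gives $1-\rho=\exp(\zeta)/G$, or
$$G=\frac{\exp(\zeta)}{1-\rho}. \tag{4}$$

**Step 3: the weights.** For $k$ motifs of length at most $\ell$, we have $Q\le(k\ell)^k$. Thus $G$ is finite, and (4) holds, for finitely many motifs with small rates. Comparing coefficients of $\nu_1\cdots\nu_k$ gives
$$Q(\alpha_1,\dots,\alpha_k)=\sum_{I\subseteq\{1,\dots,k\}}|I|!\prod_{i\in I}\mathrm E[X_i]\prod_{i\notin I}\mathrm E[Z_i].$$
Take differences over truncations again. If $\sigma$ has $n$ flow stages, then $Q(\sigma)$ is $n!$ times the product of the mean lengths of its stages.

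This formula shows that $G$ is finite for every traffic in Step 2. Summing the weights shows that $N$ is geometric. It also shows that a flow stage of motif $\alpha$ with mean size $\bar x$ is occupied on average by $\nu_\alpha\bar x/(1-\rho)$ sessions. By Little's law, its mean FCT is $\bar x/(1-\rho)$.

Finally, take any burst traffic with size distribution $F$ and any Borel set $B$. Classify its scripts by pattern, by the integer part of their length, and by which flows have size in $B$. This gives countably many motifs. Flows with size in $B$ therefore have mean FCT equal to their mean size divided by $1-\rho$, which proves (a). ∎

## Appendix D: Non-reciprocity implies unbounded delay

*Proof of Proposition 3.* Choose a list of motifs with $U_1\ne U_2$. Let $\mathcal A$ consist of these motifs and $e$, and let $\ell$ bound their lengths.

### D.1 Sources and speeds

A *mode* is a vector $r\in\mathbb R_+^{\mathcal A}$. A *source* in mode $r$ starts motif $\alpha$ at rate $r_\alpha$ while it is free, and becomes free again when that motif ends.

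A system of $m$ sources returns to rest whenever no motif starts for a time $m\ell+H$. It therefore regenerates with exponential tails, uniformly in the initial state. Define the *speed* $v(r^1;r^2,\dots,r^m)>0$ as the long-run fraction of time that source 1 is free. By ii), it is symmetric in $r^2,\dots,r^m$, and sources in the same mode have the same speed. A source in mode 0 has speed 1 and can be omitted.

The *heavy* mode starts only $e$, at rate 1. A heavy source of speed $v$ brings work at rate $v$, which gives two bounds.

- **(D1)** If $j$ sources are heavy, each has speed at most $1/j$.
- **(D2)** If $j\ge1$ sources are heavy and all others are in mode 0, the heavy speeds sum to at least $1/2$. Indeed, their sum is the utilization, idle periods have mean $1/j$, and busy periods have mean at least 1.

**Lemma 1.** *Near zero, $\log v$ is a convergent power series in the rates. Every monomial involves source 1, and its coefficient does not depend on $m$. The coefficient of $r^1_{\alpha_1}\cdots r^k_{\alpha_k}$ is $-U_1(\alpha_1,\dots,\alpha_k)$.*

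*Proof.* This is a light traffic expansion as in [11]. Drive each source by Poisson potential starts, ignored when it is not free. For a finite set $\xi$ of potential starts, let $f(\xi)$ be the probability that source 1 is not free at time 0. Put
$$\hat f(\xi)=\sum_{\xi'\subseteq\xi}(-1)^{|\xi\setminus\xi'|}f(\xi').$$
Then $|\hat f(\xi)|\le2^{|\xi|}$. Moreover, $\hat f(\xi)=0$ unless the points of $\xi$ lie in the past and are linked to 0 by gaps of at most $m\ell+H$.

In the stationary system, $1-v$ is the expected sum of $\hat f$ over finite subsets of the potential starts. Subsets of size $n$ give a homogeneous polynomial of degree $n$, bounded termwise in total by $(2(m\ell+H)R)^n$, where $R$ is the sum of all rates. The series converges for small $R$.

The stated monomial corresponds to one start from each of the sources $1,\dots,k$. Integrating over a common translation converts the probability of being in progress into an expected duration. Its coefficient in $1-v$ is therefore $U_1$.

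Every monomial of $1-v$ involves source 1, so higher powers of $1-v$ do not contribute to this coefficient in $\log v$. Independence of $m$ follows by putting sources in mode 0. ∎

### D.2 A contracting sequence of modes

Suppose that $j$ sources are in mode $r'$ and $m-j$ are in mode $r$, with $1\le j<m$. Let $\kappa_{m,j}(r,r')$ be the speed of the former divided by the speed of the latter.

**Lemma 2.** *There is an $m_0$ with the following property. For every $m_1\ge m_0$ there are modes $r_0,\dots,r_p=r_0$, each of total rate at most 1, such that*
$$\prod_{q=1}^p\kappa_{m,j}(r_{q-1},r_q)<1\qquad\text{for all }m_0\le m\le m_1,\ 1\le j<m.$$

*Proof.* Let $\nabla_i$ be the gradient in the mode of source $i$. Consider the differential form
$$\omega_m=\nabla_2\log v(r;r,\dots,r)\cdot dr.$$
By Lemma 1 and symmetry,
$$\omega_m=\sum_{k\ge2}\sum_{n=2}^k\binom{m-2}{n-2}\omega^{k,n},$$
where $\omega^{k,n}$ comes from the monomials of degree $k$ involving exactly the sources $1,\dots,n$. In particular,
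$$\omega^{k,k}=-\sum U_1(\alpha_1,\dots,\alpha_k)\,r_{\alpha_1}r_{\alpha_3}\cdots r_{\alpha_k}\,dr_{\alpha_2}.$$

The differential of $\sum U_1\,r_{\alpha_1}\cdots r_{\alpha_k}$ is
$$\sum U_1\,r_{\alpha_2}\cdots r_{\alpha_k}\,dr_{\alpha_1}-(k-1)\,\omega^{k,k}.$$
If $\omega^{k,k}$ is closed, so is the first sum. That forces $U_1$ to be unchanged when $\alpha_1$ and $\alpha_2$ are exchanged, which means $U_1=U_2$. By the choice of $\mathcal A$, some $\omega^{k,k}$ is therefore not closed.

Take the smallest $k$ for which some $\omega^{k,n}$ is not closed, and then the largest such $n$. Choose an oriented closed polygon $\Gamma$ in the open positive orthant with $\oint_\Gamma\omega^{k,n}>0$. Then
$$\oint_{\varepsilon\Gamma}\omega_m=\varepsilon^k\pi(m)+O(\varepsilon^{k+1}),$$
where $\pi$ is a polynomial with positive leading coefficient. Choose $m_0\ge2$ beyond its real roots. A single small $\varepsilon$ makes the integral positive for all $m_0\le m\le m_1$.

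For neighboring modes,
$$\log\kappa_{m,j}(r,r')=(\nabla_1-\nabla_2)\log v\cdot(r'-r)+O(|r'-r|^2).$$
This holds because a source in mode $r'$ sees $j-1$ others in that mode, while a source in mode $r$ sees $j$. Also, $(\nabla_1+(m-1)\nabla_2)\log v$ is the gradient of $r\mapsto\log v(r;r,\dots,r)$. Along increasingly fine subdivisions of $\varepsilon\Gamma$, the sum of the $\log\kappa_{m,j}$ therefore tends to $-m\oint_{\varepsilon\Gamma}\omega_m<0$, for every $j$. ∎

### D.3 Periodic sources and gates

A *program* is a sequence of arcs, each with a length and a mode. A source following a program has a position and uses the mode of the arc containing it. The position advances at rate $1/P$ while the source is free and is frozen otherwise. Motifs then start at the points of a Poisson process along the program. They can be drawn in advance, so a source with a finite program is an ordinary session.

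In this subsection, time is measured in units of $P$. In the *limit dynamics*, each position advances at the speed $v$ determined by the current modes. Speeds are positive and piecewise constant, so these dynamics are uniquely defined.

Fix $\rho\in(0,1)$, and let $\varphi$ be $\rho$ divided by the mean of $F$. Choose $C_{\mathcal A}$ so that each motif in $\mathcal A$ has on average at most $C_{\mathcal A}F(B)$ flows with size in any set $B$. Set
$$K=\frac{20}{1-\rho},\qquad C=\max\{12K,\ 2\ell,\ 8C_{\mathcal A}/\varphi\}.$$
Let $M\ge2m_0$ be large and put $\Lambda=CM$. We consider populations $m$ with $M/2\le m\le KM$.

A *periodic source* follows a circular program consisting, in order, of:

1. a silent arc of length $\Lambda$, in mode 0;
2. a heavy arc of length 1;
3. short arcs of a common length $w\le1/4$, whose modes run repeatedly through the sequence of Lemma 2 for this range of $m$.

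Use enough repetitions that the product of $\kappa_{m,j}$ over all boundaries of the circle is at most $1/2$, for all these $m$ and $j$. Let $v_*$ be the smallest speed among systems of at most $KM$ sources in the modes used. Choose $w$ so that the short arcs have total length at most $v_*$. The circle has length $\Lambda'\le\Lambda+2$.

A *gate* is a source whose program is a single heavy arc of length $2\eta$, with $\eta$ chosen below.

**Lemma 3.** *There is an $\eta\in(0,1/4)$ such that, for every sufficiently small $\gamma>0$, there is a $T$ with the following property. Start $m\in[M/2,KM]$ periodic sources in any state, without gates, and let gates arrive as a Poisson process of rate $\gamma$. Then, uniformly in the initial state,*
$$\liminf_{P\to\infty}\ \mathrm E\Big[\frac1T\int_0^TN(t)\,dt\Big]\ \ge\ \frac{m(m-1)}{96\Lambda}.$$

*Proof.* Steps 1–5 concern the limit dynamics.

**Step 1: quiet times.** Call a time *quiet* if all periodic sources are in the silent arc. In a gate-free interval of length $\Lambda$, each source visits the rest of the circle at most twice. The time during which some source is in a short arc is thus at most $2m$. By (D2), the other non-quiet times total at most $4m$.

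Since $6m\le\Lambda/2$, at least half of the interval is quiet. In particular, each source advances by at least one lap in any gate-free interval of length $3\Lambda$.

**Step 2: the trap.** The *spread* is the length of the shortest circular interval containing all $m$ positions. While it is below $w$, the sources occupy at most two adjacent arcs and keep their order. Number them from the leader.

The gap between sources $j$ and $j+1$ changes only while a boundary lies between them. At such times exactly $j$ sources have crossed. Without gates, crossing from mode $r$ to mode $r'$ therefore multiplies this gap by $\kappa_{m,j}(r,r')$, and every full lap at least halves it.

By Step 1, there are constants $c_0\ge1$ and $0<\eta<w/c_0$ such that, without gates,
$$\mathrm{spread}(0)\le\eta\quad\Longrightarrow\quad\mathrm{spread}(t)\le c_0\,2^{-t/(3\Lambda)}\,\mathrm{spread}(0). \tag{5}$$

**Step 3: sparse gates do not open the trap.** Fix an integer $n\ge2\Lambda/\eta$. With at most $n$ gates present, all speeds are at least some $v_n>0$, and each gate stays at most $\tau=1/v_n$.

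Call the gate arrivals *sparse* if no interval of length $W$ contains more than $n$ of them. Here $W>\Lambda+\tau+2$ is a large constant. Under sparse arrivals, at most $n$ gates are ever present.

During one gate's stay, each gap crosses at most $\tau/w+2$ boundaries, and each crossing multiplies it by at most $1/v_n$. Apply (5) between these stays. Starting without gates, we obtain a constant $c_1\ge1$, independent of $W$, such that
$$\mathrm{spread}(t)\le c_0\,c_1^{\,n(1+t/W)}\,2^{-t/(3\Lambda)}\,\mathrm{spread}(0)$$
as long as the right side stays at most $\eta$. For large $W$, an initial spread of at most $\eta'=\eta/(c_0c_1^n)$ consequently never exceeds $\eta$.

**Step 4: entering the trap.** A *capture* occurs when a gate arrives at a quiet time $t$ and $n-1$ more arrive by $t+\eta/2$. Under sparse arrivals no other gates are involved.

By (D1), up to time $t+\eta/2+\Lambda$ no source advances more than $\eta/2+\Lambda/n\le\eta$ in heavy mode. In particular, all $n$ gates remain. By that time every periodic source has reached the heavy arc, so all of them lie within $\eta$ of its beginning.

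All sources then move at a common speed until the gates have left. This takes a further advance of at most $2\eta$, and $3\eta<1$, so the spread is still at most $\eta$.

A gate-free period of at least $W-\tau-2$ follows. For large $W$, (5) reduces the spread to $\eta'$. By Step 3, it remains at most $\eta$ for as long as arrivals stay sparse.

**Step 5: capture is likely and costly.** Put $T=\Theta\gamma^{-n}$. The probability that arrivals in $[0,T]$ are not sparse is $O(T\gamma^{n+1})=O(\Theta\gamma)$.

Divide $[0,T/3]$ into blocks of length $2W$. Given a sparse past, consider the event that a block has no arrival in its first half and a capture in its second half. By Step 1, its probability is at least
$$\exp(-2\gamma W)\,\frac{\gamma\Lambda}{2}\,\frac{(\gamma\eta/2)^{n-1}}{(n-1)!}.$$
Choose $\Theta$ large and then $\gamma$ small. With probability at least $1/2$, arrivals are sparse and a capture occurs by $T/3$. The spread is then at most $\eta$ throughout $[T/2,T]$.

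For large $W$ and $T$, that period contains at least $T/(24\Lambda)$ disjoint gate-free intervals of length $6\Lambda$. In each of them the leader travels from position $3/8$ to position $7/8$ of the heavy arc. Meanwhile all $m$ sources are heavy, so by (D1) this takes time at least $m/2$.

Let $\mathcal I$ be the total time the periodic sources spend in the heavy arc during $[0,T]$, minus their total advance in it. Each of the intervals contributes at least $m(m-1)/2$ to $\mathcal I$. Hence, for all initial positions,
$$\mathrm E[\mathcal I]\ge \frac{T\,m(m-1)}{96\Lambda}. \tag{6}$$

**Step 6: passing to finite $P$.** Take any sequence of initial states with $P\to\infty$. Positions are 1-Lipschitz. Along a subsequence they converge in law, jointly with the gate arrival times, which remain independent of the initial positions.

Given the number of gates, the probability of coming to rest and staying free for one unit of real time, within a fixed real time, is bounded below whatever the modes. Limit positions are therefore strictly increasing and meet boundaries only at isolated times.

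Suppose that at time $s$ every source is more than $\delta$ from the end of its arc, and that no gate arrives in $[s,s+\delta]$. The modes are then constant on this interval. By the regenerative law of large numbers, each increment converges in probability to $\delta v$. Applying this for rational $s$ and $\delta$ shows that the limit follows the limit dynamics.

The functional $\mathcal I$ is continuous at strictly increasing paths. For finite $P$ we have $\mathcal I\le\int_0^TN(t)\,dt$, since a heavy source that is not free has a flow on the link. The lemma follows from (6) and Fatou's lemma. ∎

### D.4 The traffic

We return to real time and superpose three Poisson streams of sessions.

- *Periodic sessions* run $\Xi$ laps of the circular program and arrive at rate $M/(P\Xi\Lambda')$.
- *Gates* arrive at rate $\gamma/P$, with $\gamma\le2/C$.
- *Fillers* consist of $n_f$ i.i.d. flows separated by pauses of length $\delta$.

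A lap contains at most $2P$ motifs on average, and a gate at most $P$. The first two streams thus start motifs at a total rate of at most $4/C$. Their flow arrival rate, as a measure on sizes, is at most $\varphi F/2$.

Choose the size law and arrival rate of the fillers to bring this measure up to exactly $\varphi F$. Fillers then arrive at rate at most $\varphi/n_f$. The superposition is burst traffic with size distribution $F$ and load $\rho$.

In the stationary regime, the link is idle at time 0 with probability $1-\rho$. On that event every session in progress is pausing. By Little's law, the mean number of pausing periodic sessions is at most $M+2\ell/C\le2M$, spread evenly over the $\Xi$ laps. Let $m$ be the number of periodic sessions in progress. We remove the following events from the idle event.

1. $m>KM$. By Markov's inequality this removes probability at most $2/K$.
2. $m<M/2$. All periodic sessions that arrived in the last $P\Xi\Lambda'$ time units are still in progress, and their number is Poisson with mean $M$. This removes at most $4/M$.
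3. A gate or filler is in progress. This removes at most $\gamma+\varphi\delta$.
4. A periodic session is within distance $T$ of the end of its program. This removes at most $2M(1+T/\Lambda)/\Xi$.
5. A periodic session or filler arrives in $[0,PT]$. This removes at most $MT/(\Xi\Lambda)+\varphi PT/n_f$.

Choose $M$ large, then $\gamma$ and $\delta$ small, and then $\Xi$ large. For each $P$, choose $n_f$ large. Each of the five bounds is then at most $(1-\rho)/10$.

With probability at least $(1-\rho)/2$, the system during $[0,PT]$ is therefore that of Lemma 3. This event depends only on the past and on future arrivals of periodic sessions and fillers. It does not bias future gate arrivals or future motif starts. By stationarity,
$$\liminf_{P\to\infty}\mathrm E[N]\ \ge\ \frac{1-\rho}{2}\cdot\frac{(M/2)(M/2-1)}{96\,CM}.$$
The constant $C$ does not depend on $M$, so the right side tends to infinity with $M$. Since $\mathrm E[\mathrm{FCT}]=\mathrm E[N]/\varphi$, case (b) holds. ∎

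## Appendix E: Scheduling with session state

*Proof of Theorem 2.* Simulate a shadow PS link fed by the same sessions. Among unfinished flows that have already arrived in the shadow, serve the one with the least remaining shadow work. It is the first of them to complete there. If there is no such flow, serve any flow present.

Suppose that $t$ is the first time a flow completes in the shadow while still unfinished on the real link. Up to $t$, every flow has arrived on the real link no later than in the shadow. Its size and the preceding pause are thus known in time to run the simulation.

Call a flow *due* if it completes in the shadow by $t$. Let $(s,t]$ be the maximal interval throughout which some due flow has arrived in the shadow and is unfinished on the real link. In this interval the link serves only due flows that entered the shadow at or after $s$. The shadow completes all these flows within $[s,t]$, so their total size is at most $t-s$. They are therefore finished on the real link by $t$, a contradiction.

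The FCTs of a session sum to its duration minus its pauses, so this sum is no larger than under PS. For single-flow sessions the rule is FSP, which is strictly better than PS, as noted after Corollary 1. ∎
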